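\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Lset}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Popt}{P_c^{\mathrm{opt}}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remk}{Remark}
\newtheorem{defin}{Definition}

\begin{document}

\title{R\'enyi Entropy Bounds for Active Learning:\\ A Short Proof and the Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An active learner chooses a few data items to be labeled and then infers the remaining labels. Jamali, Tulino, Llorca, and Erkip bounded its optimal probability of success in terms of the R\'enyi entropy of the posterior. We give a short, self-contained proof of their main lower bound. One concavity argument shows that the terms of their entropy recursion are exactly the ordered posterior probabilities, and one elimination argument supplies the query policy. As printed, the bound is false for some parameters. With $q$ labels and $M$ queries, we prove that it holds for all label permutation invariant posteriors precisely when $q\le3$, or $M\le2$, or $(q,M)\in\{(4,3),(4,4),(5,3)\}$. We also prove it for every $q$ and $M$, with the original constant, when at most one class can be empty.
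\end{abstract}

\section{Introduction}

When labels are expensive, it is natural to ask how much classification accuracy a given number of them can buy. Jamali, Tulino, Llorca, and Erkip \cite{JTLE} studied this question for Bayesian \emph{active learning} (AL) on a finite data set. They described the optimal query policy and bounded its probability of correct classification from both sides. Their main result, and the one with the most involved proof, is the lower bound \cite[Th.~3]{JTLE}. It is a sum of terms defined recursively through an optimization over R\'enyi entropies.

The relevant earlier work falls into two groups: (i) inequalities between entropy and error probability, and (ii) identification by queries. In (i), piecewise linear bounds for the Shannon entropy go back to Kovalevsky and to Tebbe and Dwyer; see \cite{FM,SV}. Sason and Verd\'u \cite{SV} obtained the R\'enyi version using Schur concavity, and showed that it becomes tight as the order grows. The proof in \cite{JTLE} applies their result to a sequence of residual distributions. It then uses a perturbation inequality for the entropy to pass from an auxiliary recursion to the stated one. In (ii), Bondy's theorem \cite{Bondy} says that $k$ distinct binary vectors can be told apart by $k-1$ coordinates. A statement of this kind, but stronger and adapted to permutations of the labels, is asserted without proof in \cite[App.~C]{JTLE}. We know of no later proof of the bound.

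In this work, we (i) solve the recursion exactly, which removes the residual distributions, the auxiliary recursion, the perturbation inequality, and the appeal to \cite{SV}; and (ii) prove the missing query statement by eliminating one orbit of configurations at a time. The printed theorem cannot be proved without restriction, because it has counterexamples. We prove it, with no added hypothesis, for every number of labels and every budget for which it is true. For all other parameters we prove it under a mild condition on empty classes.

\section{Classification Setup}

There are $N$ items, a label set $\Lset$ of size $q\ge2$, and a query budget $1\le M\le N$. The unknown \emph{configuration} is $\mathbf L=(L_1,\dots,L_N)\in\Lset^N$. We fix the passively obtained observation $\mathbf e$, condition on it throughout, and write
\[
p(x)=\Pr(\mathbf L=x\mid\mathbf E=\mathbf e),\qquad x\in\Lset^N .
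\]
A \emph{policy} queries $M$ distinct items in turn and receives their true labels. Each choice may depend on earlier answers and on independent randomness. A \emph{classifier} then estimates the other labels.

\begin{defin}
A permutation $\sigma$ of $\Lset$ acts on configurations by $(\sigma x)_n=\sigma(x_n)$. The posterior is \emph{label permutation invariant}, or simply \emph{invariant}, if $p(\sigma x)=p(x)$ for all $\sigma$ and $x$.
\end{defin}

An orbit of this action consists of all configurations that induce a given partition of the items into classes. If they use $b$ labels, the orbit has $q!/(q-b)!$ members.

Let $p_1\ge p_2\ge\cdots$ be the posterior probabilities, padded with zeros, and put
\[
F(K)=p_1+\dots+p_K,\qquad Q=q(q-1).
\]
The $K$ \emph{leading} configurations are the first $K$ of positive probability in this order, or all of them if there are fewer. For invariant $p$, ties are broken so that each orbit stays together.

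\section{Optimal Query Policy}

A \emph{history} $h$ is a set of queried items together with their labels. We consider only histories of positive probability. Fix any loss function. If $|h|=M$, let $V(h)$ be the least conditional risk of a classifier given $h$. If $|h|<M$, let
\begin{equation}\label{eq:dp}
V(h)=\min_{n\text{ unqueried}}\mathbb E\big[V(h\cup\{(n,L_n)\})\,\big|\,h\big].
\end{equation}
The following is an instance of Bellman's principle \cite{Bellman}.

\begin{theo}[{\cite[Th.~1]{JTLE}}]\label{th:policy}
A policy that always queries a minimizer in \eqref{eq:dp} has the least expected risk among all policies.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

\section{R\'enyi Entropy Bounds}

\subsection{MAP Classification}

From now on the loss is binary, so success means recovering all of $\mathbf L$, and the maximum a posteriori (MAP) classifier is optimal. Let $P_c^\pi$ be its probability of success under policy $\pi$, and $\Popt$ that under the policy of Theorem~\ref{th:policy}.

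\begin{defin}
A set $S\subseteq\Lset^N$ is \emph{identifiable with $M$ queries} if some deterministic procedure making at most $M$ queries outputs $\mathbf L$ whenever $\mathbf L\in S$.
\end{defin}

Unused queries can be spent arbitrarily, and a randomized policy is a mixture of deterministic ones. Hence
\begin{equation}\label{eq:ident}
\Popt=\max\{p(S):S\text{ is identifiable with $M$ queries}\}.
\end{equation}

\subsection{Bounds on the Cost-Performance Tradeoff}

\begin{defin}
For a probability vector $r$ and $\alpha>1$, the R\'enyi entropy is $H_\alpha(r)=\frac1{1-\alpha}\log\sum_i r_i^\alpha$. Logarithms are natural.
\end{defin}

\begin{theo}[{\cite[Th.~2]{JTLE}}]\label{th:upper}
Every policy $\pi$ with budget $M$ satisfies
\[
\log P_c^\pi\le\inf_{\alpha<-1}\frac1\alpha\Big(H_{\frac{\alpha}{\alpha+1}}(p)-M\log q\Big).
\]
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

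The lower bound uses the following quantities from \cite{JTLE}.

\begin{defin}\label{def:B}
Let
\[
\gamma=\begin{cases}q!\,(M-q+2),&M\ge q-1,\\ q!/(q-M)!,&M<q-1.\end{cases}
\]
For $m=1,2,\dots$, let $T_m=1-\sum_{j<m}\B^{(j)}$. If $T_m=0$, set $\B^{(m)}=0$. Otherwise, for $\alpha>1$, put
\[
H^{(m)}_\alpha=\frac1{1-\alpha}\log
\frac{e^{(1-\alpha)H_\alpha(p)}-\sum_{j<m}(\B^{(j)})^\alpha}{T_m^\alpha}.
\]
With $k$ the integer satisfying $\log k\le H^{(m)}_\alpha<\log(k+1)$, put
\begin{equation}\label{eq:b}
b_\alpha=1-\frac{e^{\frac{1-\alpha}{\alpha}H^{(m)}_\alpha}-k^{\frac1\alpha+1}+(k-1)(k+1)^{\frac1\alpha}}
{k(k+1)^{\frac1\alpha}-k^{\frac1\alpha}(k+1)},
\end{equation}
and set $\B^{(m)}=T_m\sup_{\alpha>1}b_\alpha$.
\end{defin}

With $[t]^+=\max\{t,0\}$, the claim of \cite[Th.~3]{JTLE} is that every invariant posterior satisfies
\begin{equation}\label{eq:main}
\Popt\ge\sum_{m=1}^{\gamma}\big[\B^{(m)}\big]^+ .
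\end{equation}

\begin{theo}\label{th:lower}
For every posterior, $\B^{(m)}=p_m$ for all $m$, and \eqref{eq:main} holds with $M+1$ in place of $\gamma$. For an invariant posterior, \eqref{eq:main} holds as written under either of the following conditions:
\begin{enumerate}
\item[(a)] each of the $\gamma$ leading configurations uses at least $q-1$ labels;
\item[(b)] $q\le3$, or $M\le2$, or $(q,M)\in\{(4,3),(4,4),(5,3)\}$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remk}
Condition (a) is automatic for two labels, the case simulated in \cite{JTLE}. It also holds whenever the prior forbids empty classes, as in a stochastic block model with prescribed positive community sizes. The statement with $M+1$ is \cite[Remark~2]{JTLE}.
\end{remk}

No pair $(q,M)$ can be added to condition (b).

\begin{theo}\label{th:counter}
For every $(q,M)$ not listed in (b), there are an $N$ and an invariant posterior for which the right side of \eqref{eq:main} equals $1$, while $\Popt\le(MQ+q)/\gamma<1$.
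\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\begin{remk}
The proofs also give a substitute for $\gamma$ in this range. By \eqref{eq:general} below, $(M-1)Q$ is valid for every invariant posterior. By Appendix~\ref{app:counter}, no integer above $MQ+q$ is.
\end{remk}

\begin{remk}
If $M$ fixed items distinguish the $\Gamma$ leading configurations, then \eqref{eq:ident} and Appendix~\ref{app:upper} give $F(\Gamma)\le\Popt\le F(q^M)$. Dividing by $p_1$ gives the remaining theorem of \cite{JTLE}, its Theorem~4 on the AL gain.
\end{remk}

\section{Numerical Examples}

We give two examples with $q=4$ and $M=5$, so that $\gamma=72$. In both, the posterior is invariant and uniform on $72$ configurations. Substitution in Definition~\ref{def:B} gives $k=73-m$, $b_\alpha=1/k$, and $\B^{(m)}=1/72$ for $m\le72$. Thus \eqref{eq:main} predicts perfect classification.

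First, take $N=6$ and the configurations in which five items share a label and the remaining item has a different one. After five equal answers, the last label still has three possible values. So \eqref{eq:main} fails; Appendix~\ref{app:counter} gives $\Popt\le8/9$.

Second, split $N=9$ items into three triples. Take the configurations that give three distinct labels to one triple and the fourth label to all other items. Condition (a) holds, so five adaptive queries classify perfectly. A fixed batch needs six queries, since it must contain two items of each triple in order to see three labels. Thus adaptivity is needed in Theorem~\ref{th:lower}, and the batch estimate $\Gamma\ge\gamma$ of \cite[Remark~4]{JTLE} can fail even under (a).

\appendices

\section{Proof of Theorem~\ref{th:policy}}\label{app:policy}

It suffices to consider deterministic policies. Let $h_m$ be the history after $m$ queries. By \eqref{eq:dp}, $\mathbb E[V(h_{m+1})]\ge\mathbb E[V(h_m)]$, with equality if the policy always chooses a minimizer. The expected risk $\mathbb E[V(h_M)]$ is therefore at least $V(\emptyset)$, and such a policy attains this value.\hfill\IEEEQED

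\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

There are $q^M$ answer strings, so an identifiable set has at most $q^M$ members. For $\beta>1$, \eqref{eq:ident} and H\"older's inequality give
\[
P_c^\pi\le F(q^M)\le q^{M(1-1/\beta)}\|p\|_\beta .
\]
Take $\beta=\alpha/(\alpha+1)$, for which $1-1/\beta=-1/\alpha$ and $\log\|p\|_\beta=H_\beta(p)/\alpha$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{Solving the Recursion}

The inequality $b_\alpha\le r_1$ below and its tightness as $\alpha\to\infty$ are due to \cite{SV}. We prove both directly, by a decomposition into uniform distributions and a chord comparison. Pinelis uses the same device for another functional in \cite[proof of Lemma~10]{Pinelis}.

\begin{lem}\label{lem:B}
For every posterior and every $m$, $\B^{(m)}=p_m$.
\end{lem}
\begin{IEEEproof}
Assume the claim for all $j<m$, so that $T_m=\sum_{j\ge m}p_j$. If $T_m=0$, both sides vanish. Otherwise $H^{(m)}_\alpha=H_\alpha(r)$ for $r=(p_m,p_{m+1},\dots)/T_m$, and we must show that $\sup_\alpha b_\alpha=r_1$.

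The function $\phi(t)=t^{1-1/\alpha}$ is concave and strictly increasing. The line meeting it at $1/(k+1)$ and $1/k$ is
\[
\lambda(t)=\big((k+1)k^{\frac1\alpha}-k(k+1)^{\frac1\alpha}\big)t+(k+1)^{\frac1\alpha}-k^{\frac1\alpha},
\]
and \eqref{eq:b} says exactly that $\lambda(b_\alpha)=\|r\|_\alpha$. By the choice of $k$, the point $z=e^{-H_\alpha(r)}$ lies in $[\frac1{k+1},\frac1k]$, so $\lambda(z)\le\phi(z)$. No point $1/j$ with $j$ a positive integer is interior to this interval, so $\phi(1/j)\le\lambda(1/j)$.

Write $r=\sum_jw_ju_j$, where $u_j$ is uniform on the first $j$ coordinates and $w_j=j(r_j-r_{j+1})\ge0$. Then $\sum_jw_j=1$, $\sum_jw_j/j=r_1$, and $\|u_j\|_\alpha=\phi(1/j)$. By the triangle inequality,
\begin{align*}
\lambda(z)\le\phi(z)=\|r\|_\alpha&\le\sum_jw_j\phi(1/j)\\
&\le\sum_jw_j\lambda(1/j)=\lambda(r_1).
\end{align*}
Since $\lambda$ is strictly increasing, $z\le b_\alpha\le r_1$. Finally, $z\ge r_1^{\alpha/(\alpha-1)}$, which tends to $r_1$ as $\alpha\to\infty$.
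\end{IEEEproof}

Thus \eqref{eq:main} is equivalent to $\Popt\ge F(\gamma)$.

\subsection{Eliminating Orbits}

For the trivial group, the next lemma is the familiar adaptive form of Bondy's theorem \cite{Bondy}. For a single orbit, it reflects the standard fact that an element of a permutation group is determined by its values on a base; see, e.g., \cite{CP}.

\begin{lem}\label{lem:orbit}
Let $G$ be a group of permutations of $\Lset$ in which only the identity fixes $d$ or more labels. Any union $S$ of $k$ orbits of $G$ is identifiable with $k-1+d$ queries.
\end{lem}
\begin{IEEEproof}
Suppose $\mathbf L\in S$. Call a member of $S$ a \emph{candidate} if it agrees with all answers so far. As long as there are two candidates, query any item on which two candidates differ.

Suppose item $n$ is queried and the answer is $a$. Just before this answer, some candidate $x$ has $x_n\ne a$. If $\sigma x$, with $\sigma\in G$, is also a candidate, then $\sigma$ fixes every label seen earlier. If $a$ was seen earlier, or if at least $d$ labels were, it follows that $\sigma(a)=a$. Hence $(\sigma x)_n\ne a$, and the answer eliminates the entire orbit of $x$.

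This happens at most $k-1$ times, because the orbit of $\mathbf L$ survives. Every other query reveals a new label when fewer than $d$ have been seen, and that happens at most $d$ times.
\end{IEEEproof}

The trivial group, with $d=0$ and $k=M+1$, gives $\Popt\ge F(M+1)$ for every posterior.

Now let $p$ be invariant and assume (a). If $M\ge q-1$, the $\gamma$ leading configurations fill at most $M-q+2$ orbits of the symmetric group, each of size $q!$. Lemma~\ref{lem:orbit} with $d=q-1$ identifies them with $M$ queries. If $M<q-1$, query $M$ items that have distinct labels in the first leading configuration. Its orbit produces $q!/(q-M)!=\gamma$ different answer strings, so $\Popt\ge\gamma p_1\ge F(\gamma)$. This proves \eqref{eq:main} under (a), and in particular for $q=2$.

\subsection{Allowing Several Empty Classes}

It remains to treat (b) with $q\ge3$. For $M=1$, any query gives $\Popt\ge qp_1\ge F(\gamma)$ as above. Let $M\ge2$.

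An orbit \emph{separates} two items if its members label them differently. In that case, by symmetry, exactly $|O|/Q$ members of the orbit $O$ give these items any prescribed pair of distinct labels. List the nonconstant orbits in decreasing order of the probability of a member, repeating each orbit $|O|/Q$ times in succession. Call the entries $O_1,O_2,\dots$, and let $v_s$ be the probability of a member of $O_s$. The list has $1+q+\dots+q^{N-2}$ entries, which is at least $M-1$, and at least $M$ if $M\ge3$. If $C$ is the set of constant configurations, then
\begin{equation}\label{eq:list}
p(C)+Q(v_1+\dots+v_k)\ge F(kQ).
\end{equation}

\begin{lem}\label{lem:pair}
Suppose that two items $n_1,n_2$ are separated by exactly $c$ of the entries $O_1,\dots,O_k$, where $1\le c\le M-1$ and $k-c\le M-2$. Then $\Popt\ge F(kQ)$.
\end{lem}
\begin{IEEEproof}
Extend $n_1,n_2$ as follows: while one of the $k$ entries is constant on the items chosen so far, append an item that it separates from $n_1$. At most $2+k-c\le M$ items are chosen. Let $c_t$ count the entries for which $n_t$ is the first item separated from $n_1$. Then $c_2=c$, while $c_3,c_4,\dots$ are positive and sum to $k-c$. Hence $c_t\le M-t+1$ for each $t$.

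Query $n_1,n_2,\dots$ until an answer differs from the first. If none does, output the constant configuration. If this occurs at step $t$, choose from each of the $c_t$ entries a member that agrees with the answers. An orbit $O$ among these entries has $|O|/Q$ such members, so the choices can be made distinct. Lemma~\ref{lem:orbit} for the trivial group identifies them with $c_t-1\le M-t$ further queries.

This procedure recovers $C$ and, for each of the $Q$ ordered pairs of distinct labels, one member of each entry. All of these configurations are distinct, so \eqref{eq:list} applies.
\end{IEEEproof}

Taking $k=M-1$ and any pair separated by $O_1$ gives
\begin{equation}\label{eq:general}
\Popt\ge F\big((M-1)Q\big).
\end{equation}
This settles $q=3$, $M=2$, and $(q,M)=(4,3)$, since $\gamma=(M-1)Q$ in each of these cases.

For $(4,4)$ and $(5,3)$ we have $\gamma=MQ$. If $q=5$ and $O_1$ uses at least three labels, query three items from different classes of $O_1$. This recovers $C$ and $60=\gamma$ members of $O_1$, which suffices by \eqref{eq:list}.

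Otherwise, the first two distinct orbits both occur among $O_1,\dots,O_M$, and each of them that uses three or more labels occurs there at least twice. Indeed, an orbit with two labels has multiplicity $1$, and any other has multiplicity $2$ if $q=4$ and at least $3$ if $q=5$. By Lemma~\ref{lem:pair} with $k=M$, we need only a pair separated by at least two of these $M$ entries but not by all.

\textbf{Case 1 (one of the two orbits uses at least three labels):} Take the orbit with more labels, or either one in a tie. Its partition is not a coarsening of the other's, so it separates a pair that the other does not. It occurs at least twice, so this pair works.

\textbf{Case 2 (both use two labels):} The two orbits are $O_1$ and $O_2$, with distinct partitions $\{A,A^c\}$ and $\{B,B^c\}$. Both $D=A\triangle B$ and its complement are nonempty. Being nonconstant, $O_3$ separates some item of $D$ from some item outside $D$. Exactly one of $O_1,O_2$ separates these items, so this pair works.\hfill\IEEEQED

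\section{Proof of Theorem~\ref{th:counter}}\label{app:counter}

For $q\ge4$ and $M\ge3$, the ratio $\gamma/Q$ is an integer and is strictly increasing in $M$. Thus $\gamma/Q-M$ is nondecreasing in $M$. The ratio equals $6$ at $(4,5)$ and $(5,4)$, and equals $q-2>3$ at $(q,3)$ for $q\ge6$. Hence $\gamma/Q\ge M+1$ for every pair outside (b).

We use a symmetrized family of singletons, the classical hard example for membership queries \cite{Angluin}. Take $N=\gamma/Q$. Let $p$ be uniform on the configurations in which $N-1$ items share a label and one exceptional item has a different label. There are $NQ=\gamma$ of them, and $p$ is invariant. By Lemma~\ref{lem:B}, the right side of \eqref{eq:main} is $F(\gamma)=1$.

Fix a deterministic policy and a label $a$. Let $A$ be the set of $M$ items queried when every answer is $a$. Of the configurations with majority label $a$, exactly $M(q-1)$ have their exceptional item in $A$. The others all produce the same answers, so at most one of them is recovered. Summing over $a$ gives
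\[
\Popt\le\frac{MQ+q}{\gamma}=F(MQ+q).
\]
This is less than $1$, because $q<Q$ and $\gamma\ge(M+1)Q$.\hfill\IEEEQED

\end{document}
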